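\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,booktabs,array}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}\newcommand{\cO}{\mathcal O}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Reg}{\mathcal R}\newcommand{\harm}{\mathsf h}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{A Short Proof of the Optimal Rates for Hard Coverage\\ in Online Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

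\begin{abstract}
An online conformal predictor that may never exceed $\lfloor\alpha t\rfloor$ miscoverages by round $t$ pays for this guarantee with larger sets.
\citet{liu} proved that the optimal excess size over $T$ rounds is $\Theta(\log T)$, $\Theta(T^{1/3})$, or $\Theta(\sqrt T)$, according to when it is measured, and gave two controllers that attain these orders.
That proof uses a separate method for each lower bound, and it analyzes the horizon-free controller by comparison with an auxiliary trigonometric one.
We give a shorter proof of the whole theorem, with the same assumptions and the same controllers.
The three lower bounds come from one elementary inequality for nonnegative processes, used at the scales $t^{-1/2}$, $T^{-1/3}$, and $T^{-1/2}$.
The horizon-free controller is analyzed directly, through an identity relating the height and slope of a parabola.
The argument is self-contained apart from Doob's maximal inequality, and every constant is explicit.
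\end{abstract}

\section{Introduction}\label{sec:intro}

Conformal methods turn a score into prediction sets that miss the outcome with a prescribed probability $\alpha$ \citep{shafer-vovk}. Over many rounds, the number of misses then fluctuates around $\alpha t$. \citet{liu} asked what it costs to keep this number at or below $\alpha t$ at every round and on every data stream. The answer, Theorem~4 of that paper, has three parts. The excess set size is logarithmic at a horizon announced in advance, of order $T^{1/3}$ at the worst fixed time, and of order $\sqrt T$ at the worst time chosen in hindsight. Two controllers, Counting and Barrier, attain these orders without knowing the score distribution.

Most of the work in that proof lies in two places. First, the lower bounds are obtained by three different arguments: a random-walk survival estimate, a coupling on disjoint windows, and a comparison of martingale moments. Second, Barrier is defined by a parabola, but its analysis passes through an exponentially tilted sine function. One must construct that function, follow it as the barrier widens, and transfer the result back to the parabola. This leads to our question: \emph{do the three rates have a common cause, and can Barrier be analyzed from its own definition?}

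We answer both parts affirmatively. A fluctuating process can remain nonnegative only if it is large or is pushed upward. Expanding $e^{-\theta Q}$ to second order turns this into an inequality, and the three rates correspond to three choices of $\theta$. For Barrier, we use the fact that a wide parabola is everywhere either high or steep. Where it is high, the error in the natural telescoping argument is small. Where it is steep, the error can be absorbed into the quantity being bounded. Our contributions are as follows.
\begin{itemize}
\item We derive all three lower bounds from Lemma~\ref{lem:key}. No stopping times, couplings, windows, relative entropy, or fourth moments enter these bounds.
\item We bound the cost of Barrier by algebra on its two weights, with no auxiliary controller (Appendix~\ref{app:barrier}).
\item We prove the remaining steps in full, so that no result of \citet{liu} is assumed. Table~\ref{tab:compare} shows which steps are replaced and which are kept.
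\end{itemize}

\begin{table}[!htbp]
\centering\small
\caption{The two proofs of Theorem~\ref{thm:main}. The last two rows follow \citet{liu}.}
\label{tab:compare}
\begin{tabular}{@{}L{0.19\linewidth}L{0.44\linewidth}L{0.29\linewidth}@{}}
\toprule
Step & \citet{liu} & This paper\\\midrule
$\Omega(\log T)$ & Exit times, survival probability, relative entropy & Lemma~\ref{lem:key}, $\theta_t=t^{-1/2}$\\
$\Omega(T^{1/3})$ & Coupling, binomial moments, disjoint windows & Lemma~\ref{lem:key}, $\theta_t=T^{-1/3}$\\
$\Omega(\sqrt T)$ & Truncation, martingale second and fourth moments & Lemma~\ref{lem:key}, $\theta_t=T^{-1/2}$\\
Barrier, $O(T^{1/3})$ & Tilted sine potential, change-of-width estimates, log-odds transfer & One quadratic identity\\
Empirical ranks & Independence of ranks and values, beta integrals & Inserting two fresh scores\\
Counting, $O(\log T)$ & Relative entropy and cyclic rotation & Same\\
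Barrier, $O(\sqrt T)$ & Doob's maximal inequality & Same\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

\textbf{Hard coverage constraints.}
The model, the three algorithms, and Theorem~\ref{thm:main} are due to \citet{liu}, whose proof is the only earlier one we know. We also take from that paper the supporting-line decomposition, the use of a telescoping likelihood ratio for the upper bounds, and the two steps marked in Table~\ref{tab:compare}. Our contribution is the simpler proof.

\textbf{Long-run coverage and its cost.}
Adaptive conformal inference controls the miscoverage frequency on arbitrary streams \citep{gibbs}. \citet{gui} determine how much a two-sided guarantee of this kind forces a method to disagree with an oracle, using a block argument for the lower bound. A recent preprint studies a related tradeoff with training-conditional coverage \citep{tradeoff}. These works measure cost by coverage accuracy, whereas the cost here is set size under a one-sided quota.

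\textbf{Queueing control and test functions.}
The cube-root rate is a finite-horizon relative of the steady-state tradeoff between cost and queue length \citep{berry-gallager,qu-varma}. Exponential test functions are a standard tool for processes with drift \citep{hajek,hurtado}, and Lemma~\ref{lem:key} is an instance of that method. We let the exponent decrease with time, which gives the logarithmic rate. We also apply the lemma to a drawdown, which gives the square-root rate.

\textbf{Classical probabilistic tools.}
The square-root lower bound is akin to the inequality of \citet{davis} between a martingale's maximum and its quadratic variation. \citet{beiglbock} prove that inequality by telescoping along each path, as we do for Lemma~\ref{lem:key}. Counting is a Doob $h$-transform of Bernoulli trials, and Barrier is an approximate one. The rotation step for Counting is the cycle lemma \citep{dvoretzky}. Computing moments of a coverage probability from additional exchangeable observations is also a familiar device.

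\section{Notation and Problem Setup}\label{sec:setup}

We work in the model of \citet{liu}. Fix $\alpha\in(0,1)$, and write
\[
 \beta=1-\alpha,\qquad v=\alpha\beta\le\min\{\alpha,\beta\},\qquad
 \harm_T=\sum_{t\le T}\frac1t,\qquad x_+=\max\{x,0\}.
\]

\textbf{Prediction sets and protocol.}
A family $\cC$ consists of measurable rules $C:\mathcal X\to2^{\mathcal Y}$, among them the full-set and empty-set maps. Size is measured by $\mu$, with $B=\mu(\mathcal Y)<\infty$.

\begin{assumption}[Protocol]\label{ass:protocol}
The observations $(X_t,Y_t)$ are i.i.d.\ with law $D$, and $\cC$ does not depend on them. A policy chooses $C_t\in\cC$ as a function of the past and a fresh independent seed $\varpi_t$. It then sees $X_t$, outputs $C_t(X_t)$, and learns $Y_t$.
\end{assumption}

\textbf{Hard cumulative coverage.}
Put $E_t=\one\{Y_t\notin C_t(X_t)\}$ and $M_t=\sum_{u\le t}E_u$. The slack is $G_t=\alpha t-M_t$.

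\begin{definition}[Feasibility]\label{def:feasible}
A policy is feasible through $T$ if $M_t\le b_t:=\lfloor\alpha t\rfloor$, equivalently $G_t\ge0$, for all $t\le T$, all data streams, and all values of the seeds.
\end{definition}

\textbf{Frontier and price.}
Let $m_D(C)=\Pp\{Y\notin C(X)\}$ and $V_D(C)=\E\mu(C(X))$. For $q\in[0,1]$, the frontier $j(q)$ is the infimum of the average of $V_D$ over mixtures of rules whose average $m_D$ equals $q$. Then $0\le j\le B$ and $j(1)=0$. Mixing makes $j$ convex, and hence nonincreasing. Fix a supporting slope $-\lambda\le0$ at $\alpha$, so that
\[
 \psi(q):=j(q)-j(\alpha)+\lambda(q-\alpha)\ge0,
\]
and put $K=B+\lambda$. The realized and expected excess sizes are
\[
 R_t=\sum_{u\le t}\mu(C_u(X_u))-tj(\alpha),\qquad \Reg_t=\E R_t.
\]

\textbf{Geometric conditions.}
The upper bounds use a fixed score $s$ whose threshold maps $C_\tau(x)=\{y:s(x,y)\le\tau\}$ all lie in $\cC$. Let $F$ be the cdf of $S_t=s(X_t,Y_t)$.

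\begin{assumption}[Quadratic upper growth]\label{ass:upper}
For some finite $c_+\ge0$, the inequality
$V_D(C)-j(\alpha)+\lambda(m_D(C)-\alpha)\le c_+(m_D(C)-\alpha)^2$
holds whenever $C$ is a threshold, full-set, or empty-set map.
\end{assumption}

\begin{assumption}[Quadratic lower growth]\label{ass:lower}
For some $c_->0$, $\psi(q)\ge c_-(q-\alpha)^2$ on $[0,1]$.
\end{assumption}

\section{Algorithms and Theoretical Guarantees}\label{sec:theory}

\subsection{Excess set-size decomposition}

Let $\cF_{t-1}$ be generated by the first $t-1$ observations and the seeds $\varpi_1,\ldots,\varpi_t$. Thus $C_t$ is $\cF_{t-1}$-measurable. Define
\[
 p_t=m_D(C_t),\qquad \Gamma_T=\sum_{t\le T}\E(p_t-\alpha)^2,
\]
\[
 z_t=\mu(C_t(X_t))-j(\alpha)+\lambda(E_t-\alpha),\qquad Z_t=\sum_{u\le t}z_u.
\]

\begin{theorem}[Decomposition]\label{thm:decomp}
Under Assumption~\ref{ass:protocol}, every policy satisfies $R_t=\lambda G_t+Z_t$, and $(Z_t)$ is an $(\cF_t)$-submartingale with $Z_0=0$ and $|z_t|\le K$. Assumption~\ref{ass:lower} implies $\E Z_T\ge c_-\Gamma_T$. Assumption~\ref{ass:upper} implies $\E Z_T\le c_+\Gamma_T$ for policies that use only threshold, full-set, and empty-set maps.
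\end{theorem}
\begin{remark}
This is the decomposition of \citet{liu}, conditioned also on the current seed. With this conditioning, the same quantity $\Gamma_T$ serves in the upper and lower bounds. The proof is in Appendix~\ref{app:decomp}.
\end{remark}

\subsection{Calibration algorithms}

We restate the algorithms of \citet{liu}. Each of the first two computes a request $q_t\in[0,1]$ from $E_1,\ldots,E_{t-1}$. The third converts the request into a set.

\begin{algorithm}[Counting]\label{alg:count}
Given $T$, let $H_T(m)=\one\{m=b_T\}$. For $t=T,\ldots,1$, let $H_{t-1}(m)=H_t(m)+H_t(m+1)$ if $0\le m\le b_{t-1}$, and $H_{t-1}(m)=0$ otherwise. Request
\[
 q_t=\frac{H_t(M_{t-1}+1)}{H_t(M_{t-1})+H_t(M_{t-1}+1)}.
\]
\end{algorithm}

\begin{algorithm}[Barrier]\label{alg:barrier}
Let $L_t=4+\lceil t^{1/3}\rceil$ and $\Phi_t(y)=(y(L_t-y))_+$. Request
\[
 q_t=\frac{\alpha\Phi_t(G_{t-1}-\beta)}{N_t},\qquad
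 N_t=\beta\Phi_t(G_{t-1}+\alpha)+\alpha\Phi_t(G_{t-1}-\beta).
\]
\end{algorithm}

\begin{algorithm}[Empirical ranks]\label{alg:rank}
Draw $\varpi_t$ uniformly from $[0,1)$. Let $J_t$ be $t(1-q_t)$ rounded up if $\varpi_t$ is less than its fractional part, and rounded down otherwise. Use the empty-set map if $J_t=0$ and the full-set map if $J_t=t$. Otherwise use $C_{\tau_t}$, where $\tau_t$ is the $J_t$-th smallest of $S_1,\ldots,S_{t-1}$.
\end{algorithm}

\subsection{Upper bounds}

\begin{theorem}[Upper bounds]\label{thm:upper}
Implemented by Algorithm~\ref{alg:rank}, both controllers are well defined and feasible. On every stream, Counting has $M_T=b_T$ and Barrier has $0<G_t<L_t$ for all $t\ge1$. Suppose also that Assumptions~\ref{ass:protocol} and~\ref{ass:upper} hold and $F$ is continuous. Then, for every $T\ge1$, Counting satisfies
\[
 \Reg_T\le\lambda+c_+\Bigl\{\frac12\log\frac{T(T+1)}{\beta}+\frac{\harm_T}4\Bigr\},
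\]
and Barrier satisfies $\max_{t\le T}\Reg_t\le U_T$ and $\E\max_{1\le t\le T}R_t\le U_T+2K\sqrt T$, where
\[
 U_T=\lambda L_T+c_+\Bigl\{\frac{7T^{1/3}}{v^2}+\log\frac{L_T^2}{v}+\frac{\harm_T}4\Bigr\}=O(T^{1/3}).
\]
\end{theorem}
\begin{remark}
Assumption~\ref{ass:lower} is not used here. The full proof is in Appendix~\ref{app:upper}.
\end{remark}
\textbf{Proof sketch.}
The expected log likelihood ratio against Bernoulli$(\alpha)$ trials is at least $2\sum_t\E(q_t-\alpha)^2$. For Counting, the ratio telescopes exactly. For Barrier, its logarithm telescopes with an error of at most $v/N_t$ per round. A quadratic identity bounds this error by $(q_t-\alpha)^2+O(t^{-2/3})$, and the factor $2$ absorbs the first term.

\subsection{Lower bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}
Under Assumptions~\ref{ass:protocol} and~\ref{ass:lower}, we have $\lambda>0$. For every $T\ge1$, each policy feasible through $T$ satisfies
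\begin{align*}
 \textup{(i)}\quad&\Reg_T\ge\frac{c_-v^4}{25}\,\harm_T,\\
 \textup{(ii)}\quad&\max_{1\le t\le T}\Reg_t\ge\frac{v^4}{9/c_-+2v^2/\lambda}\,T^{1/3},\\
 \textup{(iii)}\quad&\E\max_{1\le t\le T}R_t\ge\frac{\alpha\,\psi(1)^2}{7K}\sqrt T.
\end{align*}
In \textup{(iii)}, Assumption~\ref{ass:lower} may be weakened to $\psi(1)>0$.
\end{theorem}
\begin{remark}
The policy may randomize, use its entire history, and know $D$ and $T$. The full proof is in Appendix~\ref{app:lower}.
\end{remark}
\textbf{Proof sketch.}
If $Q_t\ge0$ and $Q_0=0$, then $e^{-\theta Q_t}$ starts at its largest possible value. Fluctuations raise it on average, by convexity, so they must be offset by upward drift unless $Q_t$ is large. Lemma~\ref{lem:key} records this balance. We apply it to the slack for (i) and (ii), and to the distance of $Z_t$ below its running maximum for (iii).

\subsection{Optimal rates}

\begin{theorem}[Optimal rates; Theorem~4 of \citealp{liu}]\label{thm:main}
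Let Assumptions~\ref{ass:protocol}--\ref{ass:lower} hold, and let $F$ be continuous. Take infima over all policies feasible through $T$, including those that know $D$ and $T$. As $T\to\infty$,
\[
 \textup{(i)}\ \inf\Reg_T=\Theta(\log T),\qquad
 \textup{(ii)}\ \inf\max_{1\le t\le T}\Reg_t=\Theta(T^{1/3}),\qquad
 \textup{(iii)}\ \inf\E\max_{1\le t\le T}R_t=\Theta(\sqrt T),
\]
with constants determined by $\alpha,B,\lambda,c_+,c_-$. When implemented by Algorithm~\ref{alg:rank}, Counting achieves \textup{(i)}, and a single infinite run of Barrier achieves both \textup{(ii)} and \textup{(iii)}. On every stream, both controllers meet all quotas, and Counting ends with $M_T=b_T$.
\end{theorem}
\begin{remark}
Appendix~\ref{app:main} deduces this from Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{remark}

\section{Discussion}

The three prices of hard coverage are three scales of one inequality, which relates the fluctuations, drift, and mean of a nonnegative process. The analysis of Barrier needs no exact eigenfunction, because the error made by the parabola can be absorbed.

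\textbf{Limitations and future work.}
We have favored short arguments over good constants. The coefficient of $\log T$ in Theorem~\ref{thm:lower}(i) is $c_-v^4/25$, whereas \citet{liu} obtains $c_-v/2$ with an additive loss. Our Barrier bound also has a factor $v^{-2}$ that the sine potential avoids. Theorem~\ref{thm:main} allows any dependence on $\alpha$ and is unaffected. Finding sharp leading constants would require more carefully chosen test functions.

\subsection*{AI use statement}
An AI system developed the proofs and wrote this paper. The proofs have not been checked by a proof assistant.

\appendix

\section{Proof of Theorem~\ref{thm:decomp}}\label{app:decomp}

The identity $R_t=\lambda G_t+Z_t$ and the bound $|z_t|\le K$ follow from the definition of $z_t$. Since $(X_t,Y_t)$ is independent of $\cF_{t-1}$, we have $\E[E_t\mid\cF_{t-1}]=p_t$. Since $V_D(C_t)\ge j(p_t)$,
\[
 \E[z_t\mid\cF_{t-1}]=V_D(C_t)-j(\alpha)+\lambda(p_t-\alpha)\ge\psi(p_t)\ge0.
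\]
This conditional mean is at least $c_-(p_t-\alpha)^2$ under Assumption~\ref{ass:lower}. It is at most $c_+(p_t-\alpha)^2$ for the maps in Assumption~\ref{ass:upper}. Take expectations and sum over $t$.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

In Algorithm~\ref{alg:rank}, the request $q_t=0$ always gives the full set, and $q_t=1$ always gives the empty set. Hence an outcome whose requested probability is zero occurs on no stream. The feasibility claims use only this fact about the implementation. The cost bounds use the next lemma.

\begin{lemma}[Empirical ranks]\label{lem:rank}
Suppose Assumption~\ref{ass:protocol} holds, $F$ is continuous, and each $q_t$ is a function of $E_1,\ldots,E_{t-1}$. Then Algorithm~\ref{alg:rank} gives $\Pp(E_t=1\mid E_1,\ldots,E_{t-1})=q_t$ and
\[
 \Gamma_T\le\sum_{t\le T}\E(q_t-\alpha)^2+\harm_T/4.
\]
\end{lemma}
\begin{proof}
Set $\tau_t=-\infty$ if $J_t=0$ and $\tau_t=+\infty$ if $J_t=t$, so that $E_t=\one\{S_t>\tau_t\}$. The scores are almost surely distinct. Let $\cO$ be generated by the relative order of $S_1,\ldots,S_{t-1}$ and by $\varpi_1,\ldots,\varpi_{t-1}$. By induction, $\cO$ determines $E_1,\ldots,E_{t-1}$, and hence $q_t$. Given $\cO$, the integer $k=t-J_t$ has mean $tq_t$ and variance at most $1/4$.

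The past scores cut the line into $t$ gaps, and $k$ of them lie above $\tau_t$. Given $\cO$ and $\varpi_t$, all $t(t+1)$ ways to insert $S_t$ and then $S_{t+1}$ into the order are equally likely. So $S_t$ exceeds $\tau_t$ with probability $k/t$, and both scores exceed it with probability $k(k+1)/(t(t+1))$. Given the larger $\sigma$-field $\cF_{t-1}$, these two events have probabilities $p_t$ and $p_t^2$. Therefore $\E[E_t\mid\cO]=\E[p_t\mid\cO]=q_t$, which gives the first claim, and
\[
 \E[p_t^2\mid\cO]\le\frac{t^2q_t^2+\frac14+tq_t}{t(t+1)}
 =q_t^2+\frac{tq_t(1-q_t)+\frac14}{t(t+1)}\le q_t^2+\frac1{4t}.
\]
Thus $\E(p_t-\alpha)^2\le\E(q_t-\alpha)^2+1/(4t)$.
\end{proof}

For either controller, define the likelihood ratio
\[
 \Lambda_T=\prod_{t\le T}\Bigl(\frac{q_t}{\alpha}\Bigr)^{E_t}\Bigl(\frac{1-q_t}{\beta}\Bigr)^{1-E_t},
\]
with $0^0=1$. It takes finitely many values, all positive. The function $\kl(q)=q\log(q/\alpha)+(1-q)\log((1-q)/\beta)$ satisfies $\kl(\alpha)=\kl'(\alpha)=0$ and $\kl''\ge4$. This gives Pinsker's inequality $\kl(q)\ge2(q-\alpha)^2$ on $[0,1]$. By Lemma~\ref{lem:rank},
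\begin{equation}\label{eq:pinsker}
 2\sum_{t\le T}\E(q_t-\alpha)^2\le\sum_{t\le T}\E\kl(q_t)=\E\log\Lambda_T.
\end{equation}

\subsection{Fixed-horizon upper bound}\label{app:count}

This step follows \citet{liu}. Write $b=b_T$. By its recursion, $H_0(0)$ counts the binary words of length $T$ that have $b$ ones and meet every quota. Take any word with $b$ ones, repeat it periodically, and subtract $b/T$ from each letter. The partial sums are then periodic. The rotation that starts just after a maximal partial sum has at most $tb/T\le\alpha t$ ones in its first $t$ letters, for each $t$. A rotation class contains at most $T$ words, so $H_0(0)\ge\binom Tb/T>0$.

If $H_{t-1}(M_{t-1})>0$, then $q_t$ is defined, and the outcome that occurs has requested probability $H_t(M_t)/H_{t-1}(M_{t-1})$. Hence $H_t(M_t)>0$ at every round on every stream, which gives $M_t\le b_t$ and $M_T=b$. These probabilities telescope, so
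\[
 \Lambda_T=\frac1{H_0(0)\,\alpha^b\beta^{T-b}}\le\frac T{\pi_b},
 \qquad\text{where }\pi_i=\binom Ti\alpha^i\beta^{T-i}.
\]
The ratio $\pi_{i+1}/\pi_i=(T-i)\alpha/((i+1)\beta)$ is at least one exactly when $i+1\le(T+1)\alpha$. So the largest $\pi_i$ is $\pi_b$ or $\pi_{b+1}$, and it is at least $1/(T+1)$. Also $\pi_{b+1}/\pi_b\le1/\beta$, because $b+1>\alpha T$. Thus $\Lambda_T\le T(T+1)/\beta$. Since $G_T<1$, the bound for Counting follows from \eqref{eq:pinsker}, Lemma~\ref{lem:rank}, and Theorem~\ref{thm:decomp}.

\subsection{Expected-prefix upper bound}\label{app:barrier}

\paragraph{Feasibility.}
Fix $t$, write $g=G_{t-1}$ and $L=L_t$, and suppose $0\le g<L$, as holds at $t=1$. Put $f_0=\Phi_t(g+\alpha)$ and $f_1=\Phi_t(g-\beta)$, so that $N_t=\beta f_0+\alpha f_1$. We claim that
\begin{equation}\label{eq:steep}
 (f_1-f_0)^2+2(f_0+f_1)\ge v^2(L-1)^2\ge v^2t^{2/3}.
\end{equation}
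For $\varphi(y)=y(L-y)$, expansion gives the identity
\[
 \{\varphi(y)-\varphi(y-1)\}^2+2\{\varphi(y)+\varphi(y-1)\}=L^2-1.
\]
This proves \eqref{eq:steep} when $g+\alpha$ and $g-\beta$ both lie in $(0,L)$. If $g-\beta\le0$, then $\alpha\le g+\alpha\le1$, so $f_1=0$ and $f_0\ge\alpha(L-1)$. If $g+\alpha\ge L$, then $L-1\le g-\beta<L-\beta$, so $f_0=0$ and $f_1\ge\beta(L-1)$. The claim follows.

By \eqref{eq:steep}, $N_t>0$, so $q_t$ is defined. The outcome that occurs has positive requested probability, so $\Phi_t(G_t)>0$. That is, $0<G_t<L_t\le L_{t+1}$, and the induction continues.

\paragraph{One round.}
Let $x_t=v/N_t$. Then $q_t-\alpha=x_t(f_1-f_0)$, and $x_t(f_0+f_1)\le1$ because $v\le\min\{\alpha,\beta\}$. Multiplying \eqref{eq:steep} by $x_t^2$ gives $v^2t^{2/3}x_t^2\le(q_t-\alpha)^2+2x_t$. Therefore
\begin{equation}\label{eq:absorb}
 x_t\le(q_t-\alpha)^2+3x_t-v^2t^{2/3}x_t^2\le(q_t-\alpha)^2+\frac9{4v^2t^{2/3}}.
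\end{equation}
Since $\Phi_t\ge\varphi$ and $L_t\ge L_{t-1}$, for $t\ge2$ we also have
\[
 N_t\ge\beta\varphi(g+\alpha)+\alpha\varphi(g-\beta)=\varphi(g)-v\ge\Phi_{t-1}(G_{t-1})-v.
\]
Hence $\Phi_{t-1}(G_{t-1})/N_t\le1+x_t\le e^{x_t}$.

\paragraph{Telescoping.}
The $t$-th factor of $\Lambda_T$ is $\Phi_t(G_t)/N_t$, and $N_1=v(5-\alpha)\ge v$. Thus
\[
 \Lambda_T=\frac{\Phi_T(G_T)}{N_1}\prod_{t=2}^T\frac{\Phi_{t-1}(G_{t-1})}{N_t}
 \le\frac{L_T^2}{v}\exp\Bigl(\sum_{t\le T}x_t\Bigr).
\]
Combining this with \eqref{eq:pinsker}, \eqref{eq:absorb}, and $\sum_{t\le T}t^{-2/3}\le3T^{1/3}$ gives
\[
 2\sum_{t\le T}\E(q_t-\alpha)^2\le\log\frac{L_T^2}{v}+\sum_{t\le T}\E(q_t-\alpha)^2+\frac{7T^{1/3}}{v^2}.
\]
Subtract the sum on the right from both sides and apply Lemma~\ref{lem:rank}. Theorem~\ref{thm:decomp} then yields $\Reg_t\le\lambda L_T+c_+\Gamma_T\le U_T$ for all $t\le T$.

\subsection{Retrospective upper bound}

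Doob's inequality states that $\E\max_{t\le T}\xi_t^2\le4\E\xi_T^2$ for every square-integrable martingale $(\xi_t)$ \citep{doob}. Take $\xi_t=Z_t-\sum_{u\le t}\E[z_u\mid\cF_{u-1}]$, for which $\E\xi_T^2\le\sum_{t\le T}\E z_t^2\le K^2T$. The subtracted sum is nondecreasing in $t$ and has mean $\E Z_T$ at time $T$. So Barrier satisfies
\[
 \E\max_{1\le t\le T}R_t\le\lambda L_T+\E Z_T+\E\max_{t\le T}|\xi_t|\le U_T+2K\sqrt T.
\]
This completes the proof of Theorem~\ref{thm:upper}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Sums in this section run over $1\le t\le T$ unless stated otherwise.

\begin{lemma}[Fluctuation, drift, and mean]\label{lem:key}
Let $Q_t\ge0$ be adapted to $(\cF_t)$, with $Q_0=0$ and increments $\Delta_t=Q_t-Q_{t-1}\in[-1,1]$. Put $d_t=\E[\Delta_t\mid\cF_{t-1}]$. For any constants $1\ge\theta_1\ge\cdots\ge\theta_T>0$,
\[
 \sum_t\theta_t^2\,\E\Delta_t^2\le3\sum_t\theta_t\,\E(d_t)_++\sum_t\theta_t^3\,\E Q_{t-1}.
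\]
\end{lemma}
\begin{proof}
Set $\theta_{T+1}=\theta_T$ and $w_t=e^{-\theta_tQ_{t-1}}\in(0,1]$. For $x\le1$, Taylor's formula gives $e^{-x}\ge1-x+x^2/2-x^3/6\ge1-x+x^2/3$. Since $\theta_{t+1}Q_t\le\theta_tQ_t$,
\[
 w_{t+1}-w_t\ge w_t(e^{-\theta_t\Delta_t}-1)\ge\tfrac13\theta_t^2w_t\Delta_t^2-\theta_tw_t\Delta_t.
\]
The left sides sum to $w_{T+1}-1\le0$. Take expectations, and use $\E[w_t\Delta_t]=\E[w_td_t]\le\E(d_t)_+$ together with $w_t\Delta_t^2\ge\Delta_t^2-(1-w_t)\ge\Delta_t^2-\theta_tQ_{t-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\delta=\psi(1)=\lambda\beta-j(\alpha)$. Either hypothesis gives $0<\delta\le\lambda\le K$.

For (i) and (ii), apply Lemma~\ref{lem:key} to $Q_t=G_t$, which is nonnegative by feasibility. Here $\Delta_t\in\{\alpha,-\beta\}$, so $\Delta_t^2\ge v^2$. Also $d_t=\alpha-p_t$, so $\sum_t\E d_t^2=\Gamma_T$. Theorem~\ref{thm:decomp} gives $\Reg_t\ge\lambda\E G_t+c_-\Gamma_t$, with both terms nonnegative.

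\smallskip
\textbf{(i) Terminal lower bound.}
Take $\theta_t=t^{-1/2}$. We have $\E G_{t-1}\le\sum_{u<t}\E|d_u|$ and $\sum_{t>u}t^{-3/2}\le2u^{-1/2}$. The lemma and Cauchy--Schwarz therefore give
\[
 v^2\harm_T\le5\sum_tt^{-1/2}\,\E|d_t|\le5\sqrt{\harm_T\Gamma_T}.
\]
Hence $\Reg_T\ge c_-\Gamma_T\ge c_-v^4\harm_T/25$.

\smallskip
\textbf{(ii) Expected-prefix lower bound.}
Take $\theta_t=T^{-1/3}$, and let $P=\max_{1\le t\le T}\Reg_t$. Then $\Gamma_T\le P/c_-$ and $\E G_{t-1}\le P/\lambda$. The lemma, Cauchy--Schwarz, and the arithmetic--geometric mean inequality give
\[
 v^2T^{1/3}\le3T^{1/6}\sqrt{P/c_-}+\frac P\lambda
 \le\frac{v^2T^{1/3}}2+\frac{9P}{2v^2c_-}+\frac P\lambda.
\]
Solving for $P$ proves (ii).

\smallskip
\textbf{(iii) Retrospective lower bound.}
Let $\rho=\E\max_{1\le t\le T}R_t$. Define the running maximum $Z_t^*=\max_{0\le u\le t}Z_u$ and its increments $r_t=Z_t^*-Z_{t-1}^*\in[0,(z_t)_+]$. Since $b_1=0$, feasibility on every stream forces the first set to be full, so $R_1=B-j(\alpha)\ge0=Z_0$. Feasibility also gives $R_t\ge Z_t$. Hence $\sum_t\E r_t=\E Z_T^*\le\rho$.

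Apply Lemma~\ref{lem:key} to the drawdown $Q_t=(Z_t^*-Z_t)/K$, with $\theta_t=T^{-1/2}$. Its increments are $\Delta_t=(r_t-z_t)/K\in[-1,1]$. Because $(Z_t)$ is a submartingale, $K\E(d_t)_+\le\E r_t$ and $K\E Q_t\le\E Z_t^*\le\rho$. The lemma gives
\[
 \sum_t\E(z_t-r_t)^2\le4K\rho\sqrt T.
\]
In the other direction, $(z_t-r_t)^2\ge\delta^2E_t-2\delta r_t$. This is trivial if $E_t=0$. If $E_t=1$, then $z_t\ge\delta$, and it follows from $x^2\ge2\delta x-\delta^2$. Also $\lambda\E G_T\le\Reg_T\le\rho$, so $\E M_T\ge\alpha T-\rho/\lambda$. Summing gives
\[
 \sum_t\E(z_t-r_t)^2\ge\alpha\delta^2T-(\delta^2/\lambda+2\delta)\rho\ge\alpha\delta^2T-3K\rho.
\]
The last two displays imply $\alpha\delta^2T\le7K\rho\sqrt T$, which is (iii).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Theorem~\ref{thm:upper} gives the feasibility claims and $M_T=b_T$. It bounds the first criterion by $O(\log T)$ for Counting. It bounds the other two by $O(T^{1/3})$ and $O(\sqrt T)$ for Barrier, whose definition does not involve $T$. Theorem~\ref{thm:lower} gives lower bounds of the same orders for every feasible policy, since $\harm_T\ge\log T$. All constants in both theorems are functions of $\alpha,B,\lambda,c_+,c_-$.\qed

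\end{document}
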